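# Hard Datasets for Prompt Caching: Label Alternation Extends to Two Embedding Models but Not to Three

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding model for prompt caching must predict whether two prompts can share a response. Zhu, Zhu and Jiao (2024) test such models on a hard dataset: they sort a pool of labelled prompt pairs by one model's similarity score and keep a subsequence whose labels alternate. We determine how far this construction extends to several models at once. Suppose that the pool consists of $N$ i.i.d. pairs, the two labels are equally likely, and each model's score is atomless and independent of the label. In the worst case over such distributions, the largest dataset that alternates under every model has, with high probability, size $\Theta(N)$ for one model, $\Theta(N/\log N)$ for two, and $\Theta(1)$ for three. Our main result is a three-model example with deterministic labels in which every set of $m$ pairs has a score interval where one label outnumbers the other by $\Omega(\log m)$. We give a matching $O(\log m)$ upper bound for any fixed number of models and $2\le m\le N/2$. The example builds on the counterexample to Beck's three-permutation conjecture, and applies to every subset of every size.

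## 1 Introduction

Calling a large language model is expensive. A prompt cache saves calls by reusing an earlier response when a new prompt lies close to an earlier one in an embedding space (Bang, 2023). Zhu et al. (2024) observed that closeness in meaning differs from the ability to share a response, and fine-tuned an embedding for the second purpose. They prove an $O(N^{-1/4})$ bound on the prediction error and report an AUC gain from 0.51 to 0.81 on a hard dataset. For binary labels and a finite realizable class, classical likelihood theory already sharpens the first result to $O(N^{-1/2})$ (van de Geer, 2000). This paper concerns the construction behind the second.

Their Algorithm 2 sorts a pool of labelled prompt pairs by the baseline model's cosine similarity and keeps a pair whenever the label changes. It retains 37,382 of 210,000 pairs. Alternation pins the baseline's entire ROC curve to the diagonal, so the value 0.51 is built into the dataset. Other models are not constrained, and a dataset filtered against one model can rank that model unfairly (Phang et al., 2022). The natural improvement is a dataset whose labels alternate under all the baselines simultaneously.

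Some assumption is needed, since a model that separates the labels allows no alternating dataset of more than two pairs. We make a very favourable one: each model, taken alone, is exactly at chance on the population. We also allow a tolerance $D$ for the difference between the two label counts in any score interval. Alternation is the case $D=1$. Table 1 summarizes the results.

| Number of models | Largest alternating dataset | Largest dataset with tolerance $D$ |
|---|---|---|
| $1$ (Zhu et al.'s algorithm) | $\Theta(N)$ | $\Theta(N)$ |
| $2$ | $\Theta(N/\log N)$ | $\Theta(N\min\{1,D/\log N\})$ |
| fixed $r\ge3$ | $\Theta(1)$ | $\min\{\Theta(N),e^{\Theta(D)}\}$ |

*Table 1: Sizes attainable with high probability from $N$ i.i.d. pairs, in the worst case over distributions satisfying Assumption 1.*

We give polynomial-time algorithms that attain these sizes (Section 3.1), the main lower bound for three models (Section 3.2), and the lower bound for two (Section 3.3). Both lower bounds use deterministic labels, and they persist in the sigmoid model of Zhu et al. at temperature $O(1/\log N)$. The three-model example is one fixed distribution, while the two-model example depends on $N$. The results are asymptotic, and the constant in the three-model bound is large.

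### 1.1 Related works

**Hard datasets and balanced subsamples.** Adversarial filtering removes the examples that a reference model finds easy (Zellers et al., 2018; Le Bras et al., 2020). In observational studies, cardinality matching seeks the largest subsample in which two groups have similar covariate distributions (Zubizarreta et al., 2014). Our problem is a case of it, with scores as covariates. Balancing two categorical covariates is a network flow problem, and balancing three is NP-hard (Hochbaum et al., 2022). Our lower bounds show that good subsamples can fail to exist, regardless of computation.

**Discrepancy of permutations.** Fractional weights can be rounded with bounded error along two orders at once (Spencer, 1987; Knuth, 1995). For a fixed number of orders on $n$ points, error $O(\log n)$ is achievable (Bohus, 1990; Spencer et al., 2001). Our rounding steps follow these works. The new part of our upper bounds is that a random pool carries sufficiently good weights.

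The closest earlier lower bound is due to Newman, Neiman and Nikolov (2012), with a simpler proof by Franks (2021). They disproved Beck's conjecture by giving three orders along which the constant weight $1/2$ cannot be rounded with error $o(\log n)$. This does not limit a dataset builder, who may choose any weights. On their orders, for instance, the weight $1/3$ can be rounded with bounded error. We use their orders as one component of an example that leaves no such choice. We are not aware of an earlier unbounded lower bound for unrestricted selection from a perfectly balanced population.

## 2 Preliminaries

Let $x=(q_1,q_2)$ be a prompt pair. Its label is $y=+1$ if one response can answer both prompts, and $y=-1$ otherwise. Given embedding models $v_1,\dots,v_r$, the score $s_j(x)$ is the cosine similarity of $v_j(q_1)$ and $v_j(q_2)$. The *pool* is an i.i.d. sample $(x_i,y_i)_{i=1}^N$ from a distribution $\mu$, and a *dataset* is a subset of the pool.

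**Definition 1 (Hard dataset).** The imbalance of a finite set $S$ of labelled pairs is
$$
\operatorname{imb}(S)=\max_{j\le r}\ \max_{\text{intervals } I\subseteq\mathbb R}\ \Big|\sum_{(x,y)\in S:\ s_j(x)\in I}y\Big|.
$$
We call $S$ *$D$-hard* if $\operatorname{imb}(S)\le D$.

In the absence of ties, $S$ is $1$-hard exactly when its labels alternate under every model. If $S$ has $m/2$ pairs of each label, the largest vertical distance between any of the $r$ ROC curves and the diagonal lies between $\operatorname{imb}(S)/m$ and $2\operatorname{imb}(S)/m$.

**Assumption 1 (Chance level).** Under $\mu$, the label is uniform on $\{-1,+1\}$. For each $j$, the score $s_j(x)$ has no atoms and is independent of the label.

The scores may still determine the label jointly. For $r=1$, the sorted labels are independent fair coins, so the algorithm of Zhu et al. keeps $\operatorname{Binomial}(N,1/2)$ pairs.

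To describe an example, it suffices to specify bounded scores. After rescaling them into $[0,1]$, give each pair $x$ two prompts of its own, and let $v_j$ map these to $(1,0)$ and $(s_j(x),\sqrt{1-s_j(x)^2})$.

**Additional notations.** Logarithms are natural unless a base is shown. We write $C$ for absolute constants and $C_r$ for constants depending only on $r$. Their values may change between occurrences. For weights $z\in[0,1]^N$, put
$$
\Phi(z)=\max_{j,\tau}\Big|\sum_{i:\ s_j(x_i)\le\tau}y_iz_i\Big|.
$$
A dataset with indicator vector $z$ has imbalance at most $2\Phi(z)$.

## 3 Algorithms and Theoretical Results

### 3.1 Algorithms for several embedding models

Algorithm 1 replaces the single scan of Zhu et al. by a linear program.

> **Algorithm 1: Constructing a dataset that is hard for several models**
>
> **Input:** the pool, the scores, and an integer tolerance $D$ (if $r=2$) or target size $m$ (if $r\ge3$).
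>
> 1. If $r=2$, find an optimal vertex of the program that maximizes $\sum_i z_i$ over $z\in[0,1]^N$ and $a_1,a_2\in\mathbb R$, subject to
> $$0\le a_j+\sum_{i:\ s_j(x_i)\le\tau}y_iz_i\le D\qquad\text{for all }j,\tau.\tag{1}$$
> 2. If $r\ge3$, minimize $\Phi(z)$ over $z\in[0,1]^N$ with $\sum_i z_i=m$, and round $z$ as in Lemma 2.
>
> **Output:** the pairs with $z_i=1$.

**Theorem 1 (Guarantees for Algorithm 1).** *Under Assumption 1, for $N\ge4$, the following hold with probability at least $1-1/N$.*

*(a) If $r=2$, then for every integer $D\ge1$ the output is a largest $D$-hard dataset, and its size is at least $\frac N2\min\{1,D/(C\log N)\}$.*

*(b) If $r\ge3$, then for every integer $2\le m\le N/2$ the output has size $m$ and imbalance at most $C_r\log m$.*

**Remark 1.** A useful model is not at chance on the whole population. If $\mu=\rho\mu_0+(1-\rho)\mu_1$ and only $\mu_0$ satisfies Assumption 1, the theorem applies to the roughly $\rho N$ pairs drawn from $\mu_0$. The algorithm need not identify them, because additional pairs only enlarge its feasible set.

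The unfiltered pool has imbalance of order $\sqrt N$. The key step is to reduce this to $\log N$ while keeping half of the total weight.

**Lemma 1.** *Under Assumption 1, for $N\ge4$, with probability at least $1-1/N$ there is $w\in[0,1]^N$ with $\sum_iw_i=N/2$ and $\Phi(w)\le C_r\log N$.*

**Lemma 2.** *Given $z\in[0,1]^N$ with integer sum $m\ge2$, one can find in polynomial time $z'\in\{0,1\}^N$ with sum $m$ and $\Phi(z')\le\Phi(z)+C_r\log m$.*

These lemmas are proved in Appendices A.1 and A.2.

*Proof of Theorem 1.* Let $w$ be as in Lemma 1.

(a) The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Theorem 41.11). For each $j$, the supports of the constraints (1) form a chain, which is a laminar family. Multiplying columns by the signs $y_i$ and adding bounds on the variables preserve total unimodularity. Hence every vertex of the program is integral.

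A dataset is $D$-hard exactly when, for each model, its prefix sums lie in a window of length $D$. This is what (1) requires, so the output is a largest $D$-hard dataset. For a suitable $C$, the point
$$
z=\min\{1,D/(C\log N)\}\,w,\qquad a_1=a_2=D/2
$$
is feasible, which gives the size bound.

(b) The weights $z=(2m/N)w$ have sum $m$ and satisfy $\Phi(z)\le2C_r\,m\log N/N\le2C_r\log m$. Apply Lemma 2. ∎

### 3.2 Lower bound for three models

**Theorem 2 (Three models).** *There are three embedding models, a set $\mathcal X$ of prompt pairs with deterministic labels, and a distribution on $\mathcal X$ satisfying Assumption 1, such that every finite $S\subseteq\mathcal X$ obeys*
$$
|S|\le e^{C\operatorname{imb}(S)}.
$$
*In particular, alternating datasets have bounded size, however large the pool is.*

**Remark 2.** By Theorem 1(b), the best imbalance at size $m$ in this example is $\Theta(\log m)$ for $2\le m\le N/2$, with high probability. By Theorem 1(a), any two of the three models have a common alternating dataset of size $\Omega(N/\log N)$. Repeating a model extends Theorem 2 to every $r\ge3$.

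**The example.** Fix $\alpha\in(0,1)$, to be chosen later, and call $[0,\alpha)$ and $[\alpha,1)$ the two *blocks*. Write the relative position of a point within its block in base three. Let $\Omega\subset[0,1)$ be the set of points whose digits are not eventually constant. Its complement is countable.

Define $g:\Omega\to\Omega$ by keeping the block and adding $1$ modulo $3$ to every digit. This is a bijection that preserves Lebesgue measure. Within a block, ordering the points by $t$, $g(t)$ and $g^2(t)$ gives a continuous version of the orders of Newman et al. (2012).

Let $\mathcal X=\{0,\dots,5\}\times\Omega$ with the uniform distribution. We call $i$ the *track* and $t$ the *parameter* of the point $(i,t)$. Table 2 gives the labels and scores.

| Track | Label | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|---|
| 0 | $-1$ | $t$ | $2+t$ | $1+t/2$ |
| 1 | $+1$ | $t$ | $t$ | $1+t$ |
| 2 | $-1$ | $1+t$ | $t$ | $t$ |
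| 3 | $+1$ | $1+t$ | $1+t$ | $1+t$ |
| 4 | $-1$ | $2+t$ | $1+t$ | $3/2+t/2$ |
| 5 | $+1$ | $2+t$ | $2+g(t)$ | $g^2(t)$ |

*Table 2: The three-model example.*

Given either label, $s_1$ and $s_2$ are each uniform on $[0,3)$, and $s_3$ has density $1/3$ on $[0,1)$ and $2/3$ on $[1,2)$. Thus Assumption 1 holds.

#### 3.2.1 Proof of Theorem 2

The first step removes the selector's freedom to choose a distribution. Models 1 and 2 force all tracks to carry nearly the same parameter counts. Model 3 forces these counts to satisfy a doubling equation, whose approximate solutions are nearly uniform. The last implication uses the contraction idea of Hyers (1941).

**Lemma 3.** *Let $S\subseteq\mathcal X$ be finite and $D$-hard, and let $A$ be the set of parameters of its points on track 5. Then $|S|\le6|A|+15D$. Moreover, there is a number $n$ such that the functions*
$$
E_j(u)=|\{t\in A:\ g^j(t)<u\}|-nu,\qquad j=0,1,2,\tag{2}
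$$
*satisfy $|E_j(u)|\le8D$ for all $u\in[0,1]$.*

The selector can still choose the density $n$. The second step shows that only arithmetically special densities can work. For an integer $a$, let $\operatorname{wt}(a)$ be the least number of terms of the form $\pm3^l$, $l\ge0$, that sum to $a$. Repetitions are allowed.

**Lemma 4.** *Suppose that $A\subset\Omega$ is finite and the three functions in (2) are bounded in absolute value by $M$. Then $\operatorname{wt}(|A\cap J|)\le48M$ for each of the two blocks $J$.*

The third step chooses $\alpha$ so that no large density is special for both blocks.

**Lemma 5.** *For almost every $\alpha\in(0,1)$ there is $L_0$ with the following property. If $L\ge L_0$ and the integers $0\le a,b<3^L$ satisfy $a+b>0$ and $\operatorname{wt}(a),\operatorname{wt}(b)\le L/20$, then*
$$
\Big|\alpha-\frac a{a+b}\Big|>3^{-3L/4}.
$$

These lemmas are proved in Appendices A.3–A.5.

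*Proof of Theorem 2.* Fix $\alpha$ and $L_0$ as in Lemma 5. Enlarge $L_0$ so that $L3^{1-L}\le3^{-3L/4}$ for all $L\ge L_0$. Let $D=\operatorname{imb}(S)$, take $A$ from Lemma 3, and put
$$
a=|A\cap[0,\alpha)|,\qquad b=|A\cap[\alpha,1)|.
$$
If $A$ is empty, then $|S|\le15D$ and we are done. Otherwise choose $L$ with $3^{L-1}\le a+b<3^L$.

Lemmas 3 and 4 give $\operatorname{wt}(a),\operatorname{wt}(b)\le384D$, and in particular $D\ge1$. Since $a=\alpha n+E_0(\alpha)$ and $a+b=n+E_0(1)$, we also have $|a-\alpha(a+b)|\le16D$.

Suppose that $L\ge\max\{L_0,7680D\}$. Then both weights are at most $L/20$, while
$$
\Big|\alpha-\frac a{a+b}\Big|\le16D\cdot3^{1-L}\le L3^{1-L}\le3^{-3L/4}.
$$
This contradicts Lemma 5. Hence $L<\max\{L_0,7680D\}$, and $|S|\le6\cdot3^L+15D\le e^{CD}$. ∎

### 3.3 Lower bound for two models

With two models, rounding costs nothing. The logarithmic loss in Theorem 1(a) is nevertheless necessary, because one gap in the pool can limit the density of the dataset everywhere.

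**Theorem 3 (Two models).** *For each sufficiently large $N$, there are two embedding models and a distribution with deterministic labels satisfying Assumption 1 such that, with probability $1-o(1)$, every dataset $S$ in the pool obeys*
$$
|S|\le\frac{9N}{\log N}\operatorname{imb}(S).
$$

The proof is in Appendix A.6.

**Remark 3.** Zhu et al. assume that the probability of a positive label is $\sigma(s^\star(x)/\lambda-c)$, where $\sigma$ is the sigmoid and $s^\star$ is the score of a true embedding. Both examples fit this model at low temperature. Let $s^\star(x)\in\{-1,+1\}$ equal the deterministic label, and take $c=0$ and $\lambda\le1/(2\log N)$. Assumption 1 still holds, and each label is flipped with probability at most $N^{-2}$. With probability at least $1-1/N$ the pool contains no flipped label, so both lower bounds carry over with high probability.

## 4 Conclusions

For models at chance level, the alternating construction of Zhu et al. extends to two models at a worst-case cost of a factor $\Theta(\log N)$ in size. For three models it can fail at every size beyond a constant. A tolerance of order $\log m$ at size $m$ is then necessary in the worst case, and it suffices for any fixed number of models. We leave open the optimal dependence on the number of models, and whether a constant level of label noise restores alternating datasets of linear size for three models.

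## Appendix A Missing Proofs

### A.1 Proof of Lemma 1

**Discretization and duality.** Let $h=\lceil\log_2N\rceil$. Divide each score axis into $2^h$ consecutive bins of equal probability, and let $b_j(x)$ be the index of the bin containing $s_j(x)$. A given bin receives at least $K$ pool points with probability at most $1/K!$. Thus, with probability at least $1-N^{-2}$, every bin receives at most $C_r\log N$ points. It therefore suffices to control the prefixes that end at bin boundaries.

Let $W=\{w\in[0,1]^N:\sum_iw_i=N/2\}$, and let $\mathcal F$ consist of the functions
$$
f=\sum_{j=1}^rf_j,\qquad f_j(x)=\sum_{b=1}^{2^h}a_{j,b}\mathbf 1\{b_j(x)\le b\},\qquad\sum_{j,b}|a_{j,b}|\le1.
$$
The largest absolute boundary prefix sum of $w$ equals $\max_{f\in\mathcal F}\sum_iw_iy_if(x_i)$. By the minimax theorem, it suffices to show that with probability at least $1-N^{-2}$,
$$
\min_{w\in W}\sum_iw_iy_if(x_i)\le C_r\log N\qquad\text{for every }f\in\mathcal F.\tag{3}
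$$

**Approximation.** We use adaptive dyadic partitions, as in Birman and Solomjak (1967). Fix $f$. For a dyadic interval $I$ of bins, put $V_j(I)=\sum_{b\in I}|a_{j,b}|$. For $0\le k\le h$, let $n_k$ be the number of pairs $(j,I)$ with $V_j(I)>2^{-k}$. Each bin lies in $h+1$ dyadic intervals, so
$$
\sum_{k=0}^h2^{-k}n_k\le2\sum_{j,I}V_j(I)\le2(h+1).\tag{4}
$$

On each axis, start with the interval of all bins, and halve an interval whenever it has more than one bin and $V_j(I)>2^{-k}$. This leaves at most $n_k+r$ intervals in total. On each, replace $f_j$ by its value at the first bin, rounded down to a multiple of $2^{-k}$. The sum $f^{(k)}$ of the resulting functions satisfies
$$
\|f-f^{(k)}\|_\infty\le2r2^{-k}.
$$

Consider an event $\{yf^{(k)}(x)\le t\}$, where $t$ is a multiple of $2^{-k}$ and $|t|\le1+(2r+1)2^{-k}$. It has a binary description of length at most
$$
\ell_k=C(n_k+2^k+r).
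$$
Indeed, the splitting trees take $O(n_k+r)$ bits. On each axis, list the rounded values from right to left, starting from zero, and write their successive differences in signed unary in units of $2^{-k}$. The absolute differences total at most $2^k+n_k+r$ units. Finally, write $k$ and $2^kt$ in signed unary. The decoding rule depends on neither $f$ nor the pool.

**A uniform sampling bound.** Suppose that an event $B$ has a description of length $\ell$ and $N\mu(B)\ge16(\ell+\log N)$. By Chernoff's inequality, it receives fewer than $N\mu(B)/2$ pool points with probability at most $e^{-N\mu(B)/8}\le e^{-2\ell}N^{-2}$. Since $\sum_{\ell\ge1}2^\ell e^{-2\ell}<1$, with probability at least $1-N^{-2}$ this happens for no such $B$. Assume this from now on.

**Comparison of quantiles.** Let $Z=yf(x)$. Then $|Z|\le1$, and $\mathbb EZ=0$ by Assumption 1. Let $q(u)=\inf\{z:\Pr(Z\le z)\ge u\}$, and let $\hat q$ be the corresponding quantile function of the pool. Put $u_k=16(\ell_k+\log N)/N$.

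Suppose that $u_k\le u<1$. Let $t$ be the least multiple of $2^{-k}$ that is at least $q(u)+2r2^{-k}$. The event $\{yf^{(k)}(x)\le t\}$ contains $\{Z\le q(u)\}$, so it has probability at least $u$ and receives at least $Nu/2$ pool points. Each of them has $Z\le t+2r2^{-k}$. Hence
$$
\hat q(u/2)\le q(u)+5r2^{-k}.\tag{5}
$$
It follows that for every $u\in(0,1)$,
$$
\hat q(u/2)-q(u)\le5r2^{-h}+10r\sum_{k=0}^h2^{-k}\mathbf 1\{u<u_k\}.
$$
If no indicator is nonzero, this is (5) at level $h$. Otherwise, take the least $k$ with $u<u_k$, and use (5) at level $k-1$, or the trivial bound $2$ when $k=0$.

The minimum in (3) puts its weight on the smaller half of the values. Since $\int_0^1q=\mathbb EZ=0$, it equals
$$
\frac N2\int_0^1\hat q(u/2)\,du\le\frac{5r}2+80r\sum_{k=0}^h2^{-k}(\ell_k+\log N).
$$
By (4), the right side is at most $C_r\log N$. ∎

### A.2 Proof of Lemma 2

We follow the iterated rounding of Bohus (1990), after a first step that removes the dependence on $N$. Recall that a vertex of the intersection of a unit cube with $p$ linear equations has at most $p$ fractional coordinates.

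Cut each of the $r$ orders into at most $m+1$ consecutive groups, each of weight at most $2$. Move to a vertex that preserves the weight of each label in each group. The total weight is unchanged, each prefix sum changes by at most $2$, and at most $2r(m+1)$ coordinates remain fractional.

Suppose that $k>4r+4$ coordinates are fractional, and freeze the others. In each order, divide the fractional coordinates into consecutive groups of size $4r$, the last possibly smaller. Move to a vertex that preserves $\sum_iz_i$ and the signed sum $\sum y_iz_i$ of each group. At most $k/4+r+1\le k/2$ coordinates remain fractional. A prefix cuts at most one group of its own order, so its sum changes by at most $4r$.

After $O(\log(rm))$ rounds, at most $4r+4$ coordinates are fractional. Their sum is an integer, so we can round them while preserving it. The total change in any prefix sum is $O(r\log(rm))\le C_r\log m$. ∎

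### A.3 Proof of Lemma 3

For an interval $I\subseteq[0,1)$, let $N_i(I)$ count the points of $S$ on track $i$ with parameter in $I$. Under model 1, the score intervals $I$, $1+I$ and $2+I$ compare tracks $(0,1)$, $(2,3)$ and $(4,5)$. Under model 2, the intervals $I$ and $1+I$ compare tracks $(1,2)$ and $(3,4)$. Hence
$$
|N_i(I)-N_{i+1}(I)|\le D,\qquad i=0,\dots,4.\tag{6}
$$
Taking $I=[0,1)$ gives $|S|\le6|A|+15D$.

Put $n=N_2([0,1))$ and $e(u)=N_2([0,u))-nu$. For $u\le1/2$, the score interval $[1,1+u)$ of model 3 gives
$$
|N_1([0,u))+N_3([0,u))-N_0([0,2u))|\le D.
$$
By (6), replacing the three counts by counts on track 2 costs at most $D+D+2D$. Thus $|2e(u)-e(2u)|\le5D$.

For $u\ge1/2$, the score interval $[1+u,2)$ of model 3 gives
$$
|N_1([u,1))+N_3([u,1))-N_4([2u-1,1))|\le D.
$$
Since $N_2([u,1))=n(1-u)-e(u)$, the same replacement yields $|2e(u)-e(2u-1)|\le5D$. The two cases together give $2\|e\|_\infty\le\|e\|_\infty+5D$, so $\|e\|_\infty\le5D$.

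It remains to compare each $E_j$ with $e$. By (6), $|E_0(u)-e(u)|\le3D$. The interval $[2,2+u)$ of model 2 compares $g(A)$ with track 0, so (6) gives $|E_1(u)-e(u)|\le3D$. The interval $[0,u)$ of model 3 compares $g^2(A)$ with track 2, so $|E_2(u)-e(u)|\le D$. Therefore $|E_j(u)|\le8D$ for each $j$. ∎

### A.4 Proof of Lemma 4

As in Newman et al. (2012) and Franks (2021), we add the errors of the three orders and descend the ternary tree.

A *cell* is an interval obtained from the block $J$ by repeated trisection, intersected with $\Omega$. The map $g$ permutes the cells of each depth. For a cell $I$, define
$$
Q(I)=\sum_{j=0}^2\big(E_j(\inf g^jI)+E_j(\sup g^jI)\big),
$$
so that $|Q(I)|\le6M$.

Let $I_0,I_1,I_2$ be the children of $I$ from left to right, with indices taken modulo $3$. Put $c_a=|A\cap I_a|$ and $\Delta_a=c_a-n\operatorname{length}(I)/3$. For every $j$, the increment of $E_j$ across $g^jI_a$ is $\Delta_a$.

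When we pass from $I$ to $I_a$, the $j$th term of $Q$ changes by the increments of the siblings to the left of $g^jI_a$, minus those of the siblings to its right. As $j$ ranges over $0,1,2$, the siblings appear once in each of the orders
$$
(a,a+1,a+2),\qquad(a-1,a,a+1),\qquad(a-2,a-1,a).
$$
The contributions of the first and third orders cancel. Hence
$$
Q(I_a)-Q(I)=\Delta_{a-1}-\Delta_{a+1}=c_{a-1}-c_{a+1}.\tag{7}
$$

The three numbers in (7) are integers with sum zero. Their maximum $\gamma$ is therefore a nonnegative integer, and all three lie in $[-2\gamma,\gamma]$. In particular, any two of $c_0,c_1,c_2$ differ by at most $2\gamma$.

Starting at $J$, repeatedly move to a child that attains this maximum. Let $m_l$ be the number of points of $A$ in the cell reached after $l$ steps, and let $\gamma_l$ be the gain in $Q$ at the next step. Then $\sum_l\gamma_l\le12M$. The integers $d_l=m_l-3m_{l+1}$ satisfy $|d_l|\le4\gamma_l$, so
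$$
\sum_l|d_l|\le48M.
$$
Thus $m_l=3m_{l+1}$ for all large $l$. Such an $m_l$ is divisible by every power of $3$, and so is zero. Telescoping gives $|A\cap J|=m_0=\sum_ld_l3^l$, a sum of at most $48M$ signed powers of three. ∎

### A.5 Proof of Lemma 5

Let $L\ge20$ and $W=\lfloor L/20\rfloor$. An integer in $[0,3^L)$ is determined by its residue modulo $3^L$. If its weight is at most $W$, this residue is the sum of a multiset of at most $W$ terms from the $2L$ numbers $\pm3^0,\dots,\pm3^{L-1}$. The number of such integers is therefore at most
$$
\binom{2L+W}{W}\le\big(e(1+2L/W)\big)^W\le(41e)^{L/20}\le3^{L/4}.
$$
The middle inequality holds because $(e(1+2L/W))^W$ increases with $W$.

There are thus at most $3^{L/2}$ admissible ratios $a/(a+b)$. The set of $\alpha$ within $3^{-3L/4}$ of one of them has measure at most $2\cdot3^{-L/4}$. These measures are summable in $L$, so the Borel–Cantelli lemma gives the claim. ∎

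### A.6 Proof of Theorem 3

Let $K=\lceil2N/\log N\rceil$. Draw $t$ uniformly from $[0,1)$ and, independently, a uniform label $y$. Let the pair indexed by $(t,y)$ have label $y$ and scores
$$
(s_1,s_2)=\begin{cases}(t,\ t),&y=-1,\\(t,\ (t+1/K)\bmod1),&y=+1.\end{cases}
$$
Each score is uniform given either label, so Assumption 1 holds.

Put $J_k=[k/K,(k+1)/K)$ for $0\le k<K$. By the coupon collector theorem, the number of draws needed to hit all $K$ intervals, divided by $K\log K$, tends to $1$ in probability. Since $N=(\tfrac12+o(1))K\log K$, with probability $1-o(1)$ some $J_k$ contains no parameter $t$ from the pool.

On this event, let $S$ be any dataset, let $D=\operatorname{imb}(S)$, and let $a_k$ count its positive pairs with $t\in J_k$. For $k<l$, consider the score interval $J_{k+1}\cup\dots\cup J_l$. It contains the same negative pairs under both models. It contains $a_{k+1}+\dots+a_l$ positive pairs under the first model and $a_k+\dots+a_{l-1}$ under the second. Subtracting the two label sums gives $|a_l-a_k|\le2D$.

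Some $a_k$ is zero, so all are at most $2D$. Hence $S$ has at most $2DK$ positive pairs and at most $2DK+D$ negative pairs. For large $N$, this gives $|S|\le(4K+1)D\le9DN/\log N$. ∎
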